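# How Much Dependence Does It Take to Beat Gaussian Smoothing? An Iterated-Logarithm Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Wang, Li and Xu assess a smoothing mechanism by the expected $\ell_\infty$-norm of the noise it needs for Rényi ($D_{MR}$) robustness. Their lower bound is $\Omega(\sigma)$, where $\sigma$ is the standard deviation of the Gaussian mechanism, whose magnitude is about $\sigma\sqrt{2\log d}$. We ask (i) whether noise with independent coordinates can close this gap, and (ii) if not, how much dependence is needed. We determine, up to an additive $O(\sigma)$ and uniformly in $m$, the least magnitude of a robust mixture of $m$ product distributions. For $m=1$ it is $\sigma\sqrt{2\log d}$. For $m\ge2$ it is $2\sigma\sqrt{\log^{(m)}d/(p-2)}$ against $\ell_p$ perturbations with $2<p<\infty$, and $2\sigma\sqrt{\log^{(2m-1)}d}$ against $\ell_\infty$ perturbations, where $\log^{(k)}$ is the $k$-fold logarithm. Magnitude $O(\sigma)$ therefore takes $\log^*d\pm O(1)$ components in the first case and $\frac12\log^*d\pm O(1)$ in the second. Our mechanisms keep the full Neyman–Pearson certificate of Gaussian smoothing in the given norm. We also determine the number of components needed for the optimal error rate under $(\epsilon,\delta)$-differential privacy.

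## 1 Introduction

Randomized smoothing makes a classifier certifiably robust by adding noise to its input [2, 3, 4]. Noise also harms accuracy, so one wants as little of it as a given certificate allows. Zheng et al. [1] formalize this by fixing a bound on Rényi divergences of all orders and measuring the noise $z\in\mathbb R^d$ by its *magnitude* $\mathbb E\|z\|_\infty$. For every $p\ge2$, they give a lower bound, called the criterion, and show that the Gaussian mechanism exceeds it by a factor $O(\sqrt{\log d})$. They leave open whether any mechanism meets the criterion.

This factor comes from taking the maximum of $d$ independent Gaussians. Is it enough to change the distribution of each coordinate, or must the coordinates be made dependent? If they must, does a single shared random bit suffice?

We measure dependence by the number $m$ of values of a shared label, given which the coordinates are independent. Our contributions are as follows.

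- We strengthen the criterion of [1] for every fixed $m$, with no symmetry, unimodality or regularity assumption. No bounded number of components achieves magnitude $O(\sigma)$.
- We construct mechanisms that match the new criterion, including its leading constant. Each further component removes one level of logarithm when $2<p<\infty$, two when $p=\infty$, and none when $p=2$. For example, in the $\ell_\infty$ case one shared biased bit lowers $\sqrt{2\log d}$ to $2\sqrt{\log\log\log d}$, and no further.
- For every $p>2$, we show that the order of the criterion in [1] is attainable, and we find the number of components required, up to an additive constant.
- We obtain the corresponding count for PixelDP, that is, for answering $d$ queries with $(\epsilon,\delta)$-differential privacy by additive noise.

*Proofs are given in the Appendix.*

## 2 Related Work

Two lines of work are relevant. The first concerns the limits of smoothing. The polynomial loss $d^{1/2-1/p}$ was established in [1, 6, 7, 8]. Kumar et al. [8] single out i.i.d. noise and measure it by its variance, which does not detect the factor studied here. The sharp Gaussian certificate is due to Cohen et al. [4]. We certify our mechanism by differentiating the smoothed probabilities, following Salman et al. [5] and Yang et al. [6].

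The second concerns avoiding the union bound in differential privacy, which corresponds to $p=\infty$. Steinke and Ullman [10] and Ganesh and Zhao [11] reduce the Gaussian overhead by correcting the largest errors. Ghazi, Kumar and Manurangsi [13] remove it through many rounds of correction. Dagan and Kur [12] remove it with bounded i.i.d. noise unless $\delta$ is extremely small. They also show that bounded, unimodal, i.i.d. noise cannot be optimal when $\log(1/\delta)\gg d/\log^2d$. This is the closest earlier lower bound, and it concerns one component and errors bounded with probability one.

Our construction borrows the use of several stages from [13] and the use of large powers in the exponent from [11]. For $p=\infty$, those works already make it plausible that unrestricted noise can achieve $O(\sigma)$. Our main contribution is the exact dependence on $m$, and in particular the lower bound.

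Recent papers study the optimality of the Gaussian mechanism in high dimension [16], scalar Gaussian mixtures [17], and the total number of random bits used by a mechanism [18]. We know of no earlier bound in terms of the number of product components.

## 3 Preliminaries

We consider mechanisms $\mathcal M(x)=x+z$ on $\mathbb R^d$, where $z$ has law $P$. Throughout, $d\ge2$, $2\le p\le\infty$, $r>0$ and $0<\epsilon\le1$. Constants in $O(\cdot)$ depend only on $p$ unless indicated. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

For $y\ge1$, let $\log^{(0)}y=y$ and $\log^{(k+1)}y=\max\{1,\log(\log^{(k)}y)\}$. Let $\log^*y$ be the least $k$ with $\log^{(k)}y=1$.

**Definition 1 ($D_{MR}$ Robustness [1]).** $\mathcal M$ is $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust if the Rényi divergences satisfy $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\epsilon$ whenever $\alpha>1$ and $\|x-x'\|_p\le r$.

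This is the condition of zero-concentrated differential privacy [9]. The Gaussian mechanism satisfies it with standard deviation
$$\sigma=\frac{r\,d^{1/2-1/p}}{\sqrt{2\epsilon}},\tag{1}$$
and has magnitude at most $\sigma\sqrt{2\log(2d)}$.

**Definition 2 (PixelDP [2]).** $\mathcal M$ is $(\epsilon,\delta)$-PixelDP at radius $r$ if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]+\delta$ for every Borel set $E$ whenever $\|x-x'\|_p\le r$.

**Definition 3 (Gaussian Guarantee).** $\mathcal M$ has the Gaussian guarantee at scale $\sigma$ if, for all $x,x'$ and every Borel set $E$,
$$\Pr[\mathcal M(x')\in E]\le\Phi\Big(\Phi^{-1}(\Pr[\mathcal M(x)\in E])+\frac{d^{1/2-1/p}\|x'-x\|_p}{\sigma}\Big).\tag{2}$$

This is Gaussian differential privacy [14] at all radii. It holds for $\mathcal N(0,\sigma^2I_d)$ [4]. The following implications are known.

**Lemma 1 (Connections [1, 4, 9, 14]).**

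1. The Gaussian guarantee at scale (1) implies $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robustness.
2. It also certifies the $\ell_p$ radius $\frac\sigma2d^{1/p-1/2}\big(\Phi^{-1}(p_{(1)})-\Phi^{-1}(p_{(2)})\big)$, where $p_{(1)},p_{(2)}$ are the two largest class probabilities.
3. $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robustness implies $(\epsilon+2\sqrt{\epsilon\log(1/\delta)},\delta)$-PixelDP at radius $r$, for every $\delta\in(0,1)$.

## 4 Framework Overview

### 4.1 Main Definitions

**Definition 4 (Components).** A noise law has *$m$ components* if
$$P=\sum_{i=1}^m w_iP_i,\qquad P_i=\mu_{i1}\otimes\cdots\otimes\mu_{id},$$
where $w$ is a probability vector and the $\mu_{ij}$ are arbitrary Borel probability measures on $\mathbb R$. Let $N_m$ be the infimum of $\mathbb E\|z\|_\infty$ over all $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust mechanisms whose noise has $m$ components.

Zero weights are allowed, so $N_m$ is nonincreasing in $m$. The Gaussian, Laplace and generalized Gaussian mechanisms have one component, as does the mechanism of [12]. The Exponential mechanism in [1] is sampled as a continuous mixture of product laws.

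### 4.2 Assessment of Mechanisms with $m$ Components

Define
$$\Gamma_m(d)=\begin{cases}\sqrt{2\log d},& m=1\text{ or }p=2,\\[2pt] 2\sqrt{\log^{(m)}d\,/(p-2)},& m\ge2,\ 2<p<\infty,\\[2pt] 2\sqrt{\log^{(2m-1)}d},& m\ge2,\ p=\infty.\end{cases}$$

**Theorem 1 (Hierarchy).** *With $\sigma$ as in (1),*
$$N_m=\sigma\big(\Gamma_m(d)\pm O(1)\big).$$
*The implied constant does not depend on $m,d,r$ or $\epsilon$.*

The theorem follows from Proposition 1 and Theorems 2 and 3 below.

## 5 Assessing Mechanisms for Certifying $\ell_2$-norm Robustness

For $p=2$, dependence does not help. A standard packing argument in the style of [15, 9] shows that the Gaussian mechanism is optimal up to an additive $O(\sigma)$. We include it for completeness.

**Proposition 1 ($\ell_2$-norm Criterion).** *Every $(r,D_{MR},\|\cdot\|_2,\epsilon)$-robust mechanism satisfies $\mathbb E\|z\|_\infty\ge\sigma(\sqrt{2\log d}-4)$.*

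## 6 Assessing Mechanisms for Certifying $\ell_p$-norm Robustness, $p>2$

We first describe a mechanism and then state the matching criterion. Put
$$(\iota,b,a)=\begin{cases}(1,\ p/2-1,\ 2p),&p<\infty,\\ (2,\ 1/2,\ 2),&p=\infty,\end{cases}\qquad F_\pm(x)=\exp^{(\iota)}\big(x^b(\log x)^{\pm a}\big),$$
where $\exp^{(\iota)}$ is the $\iota$-fold exponential. For $m\ge2$, we then have $\Gamma_m(d)^2=(2/b)\log^{(\iota(m-1)+1)}d$.

Let $x_*$ be a sufficiently large constant depending on $p$. Take a chain
$$x_*\le x_1<\dots<x_m=d^2,\qquad x_{l+1}=F_-(x_l).\tag{3}$$
If no chain of length $m$ exists, use the longest one. Set $T_1=\sqrt{2\log x_1}$, and for $l<m$ set
$$\eta_l=\frac1{\log x_l},\qquad T_{l+1}=T_l+\eta_l,\qquad L_l=\log x_{l+1},\qquad B_l=\frac{4d}{x_l}.$$
Let $q_l=p$ if $p<\infty$, and $q_l=\log L_l$ if $p=\infty$. The $l$-th *wall* is
$$\theta_l(t)=L_l\min\Big\{1,\frac{(|t|-T_l)_+}{\eta_l}\Big\}^{q_l},\qquad \Theta_l(z)=\sum_{j=1}^d\theta_l(z_j).$$
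The *Nested mechanism* uses a rescaling of the noise with density
$$f\ \propto\ \sum_{k=1}^m f_k,\qquad f_k(z)=\exp\Big(-\frac{\|z\|_2^2}2+\sum_{l<k}\big(B_l-\Theta_l(z)\big)\Big).\tag{4}$$

The first component is Gaussian, and each later one has one more wall. The last component carries almost all the weight and determines the magnitude. The others are needed for robustness: they limit the effect of the $l$-th wall on $\log f$ to $O(B_l)$.

**Theorem 2 (Nested Mechanism).** *For every $p>2$, $m\ge1$ and $\sigma>0$, some mixture of at most $m$ i.i.d. laws has the Gaussian guarantee at scale $\sigma$ and satisfies*
$$\mathbb E\|z\|_\infty\le\sigma\big(\Gamma_m(d)+O(1)\big).$$

By Lemma 1, this mechanism is $D_{MR}$-robust and can use the certificate of [4] unchanged. The next theorem needs only $D_{MR}$ robustness, so the hierarchy is the same under both notions.

**Theorem 3 ($m$-Component Criterion).** *For every $p>2$, every $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust mechanism whose noise has $m$ components satisfies*
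$$\mathbb E\|z\|_\infty\ge\sigma\big(\Gamma_m(d)-O(1)\big).$$

To prove it, we order the components by the mass they contribute to a cube slightly larger than the magnitude. We then repeatedly push a set of coordinates outward and discard nine tenths of the set. Robustness limits the probability lost in each push, and independence within a component lets us recover it by discarding. This continues until the remaining coordinates leave the cube, unless a lighter component takes over. It follows that consecutive components cannot be too far apart in the order, and each gap accounts for at most $\iota$ logarithms.

**Corollary 1 (Meeting the Criterion of [1]).** *Let $p>2$ and let $C$ be a sufficiently large constant depending on $p$. The least $m$ with $N_m\le C\sigma$ is $\log^*d\pm O_{p,C}(1)$ if $p<\infty$, and $\frac12\log^*d\pm O_C(1)$ if $p=\infty$.*

**Remark 1.** We have not optimized the additive constants, and we claim no numerical gain at the dimensions of CIFAR-10 or ImageNet.

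## 7 Assessing Mechanisms under PixelDP

Zheng et al. expect their assessment to carry over to other frameworks. For the hierarchy, the extent of this depends on $\delta$. Let $p=\infty$. The benchmark is the optimal error rate $R=r\sqrt{d\log(1/\delta)}/\epsilon$ of [10, 12, 13].

**Theorem 4 (Components under PixelDP).** *Let $e^{-d}\le\delta\le\epsilon^2/3$, and let $C$ be a sufficiently large constant. Among mechanisms that are $(\epsilon,\delta)$-PixelDP at $\ell_\infty$ radius $r$ and satisfy $\mathbb E\|z\|_\infty\le CR$, the least number of components is*
$$\frac12\Big(\log^*d-\log^*\frac d{\log(1/\delta)}\Big)\pm O_C(1).$$

Thus a bounded number of components suffices if $\log(1/\delta)\le d/\log^{(k)}d$ for some fixed $k$. When $\delta=e^{-\Theta(d)}$, the full $\frac12\log^*d-O(1)$ are needed. This describes the transition between the independent noise of [12] and the dependent noise of [13].

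## 8 Conclusion

For $p>2$, the gap between the Gaussian mechanism and the criterion of [1] is governed by the dependence among noise coordinates. Independent noise cannot reduce it, and every additional component reduces it by a precise number of logarithms. For $p=2$, the Gaussian magnitude is necessary for all additive noise. It remains open whether the same hierarchy holds when the shared label may change from one coordinate to the next, as in a hidden Markov model.

# Appendix

We use the notation
$$|v|_p=d^{-1/p}\|v\|_p,\qquad \operatorname{cost}(E)=-\tfrac1d\log P(E).$$
The norms $|v|_p$ are nondecreasing in $p$. In Appendices A and B we rescale so that $\sigma=1$. The robust radius in $|\cdot|_p$ is then $h_0=\sqrt{2\epsilon/d}\le\sqrt{2/d}$.

## A Omitted Proofs in Sections 3 and 5

**Proof of Lemma 1.** Let $\|x-x'\|_p\le r$ and $\nu=\sqrt{2\epsilon}$. By (2), the law of $\mathcal M(x')$ has a density $Y$ with respect to the law of $\mathcal M(x)$. Under the latter law, for $t>0$,
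$$\mathbb E(Y-t)_+\le\sup_{0\le u\le1}\big\{\Phi(\Phi^{-1}(u)+\nu)-tu\big\}.$$
The right side is the corresponding expectation for the pair $\mathcal N(\nu,1)$, $\mathcal N(0,1)$. Since $Y^\alpha=\alpha(\alpha-1)\int_0^\infty(Y-t)_+t^{\alpha-2}dt$, we get $D_\alpha\le\alpha\nu^2/2=\alpha\epsilon$.

For part 2, apply (2) to the complement of the top class and to each other class. Part 3 is Proposition 1.3 of [9]. ∎

The next lemma is a form of group privacy [9].

**Lemma 2 (Translation).** *If $\mathcal M$ is $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust, then for every Borel set $E$ and every $v$,*
$$\sqrt{2\operatorname{cost}(E+v)}\le\sqrt{2\operatorname{cost}(E)}+|v|_p+\sqrt{2/d}.$$

**Proof.** If $|v|_p\le h_0$, Hölder's inequality gives $P(E)\le(e^{\alpha\epsilon}P(E+v))^{1-1/\alpha}$. Equivalently,
$$\operatorname{cost}(E+v)\le\tfrac\alpha{\alpha-1}\operatorname{cost}(E)+\tfrac12\alpha h_0^2.$$
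Taking the infimum over $\alpha>1$ shows that $\sqrt{2\operatorname{cost}}$ grows by at most $h_0$. Split a general $v$ into $\lceil|v|_p/h_0\rceil$ equal steps. ∎

**Proof of Proposition 1.** Fix $t>0$ and let $u=P(\|z\|_\infty<t)$. For each $j$, choose a sign $\xi_j$ such that $E_j=\{\|z\|_\infty<t,\ \xi_jz_j\ge0\}$ has probability at least $u/2$. The $d$ sets $E_j+t\xi_je_j$ are disjoint, so one has probability at most $1/d$. Lemma 2, multiplied by $\sqrt d$, gives
$$\sqrt{2\log d}\le\sqrt{2\log(2/u)}+t+\sqrt2.$$
Hence $P(\|z\|_\infty<\sqrt{2\log d}-\sqrt2-y)\le2e^{-y^2/2}$ for $y>0$. Integrate over $y$ and use $\sqrt2+\sqrt{2\pi}<4$. ∎

## B Omitted Proofs in Section 6

We may assume that $d$ exceeds a large constant depending on $p$. For smaller $d$, the Gaussian mechanism proves Theorem 2, and Theorem 3 is trivial.

We take $x_*$ so large that both $F_+$ and $F_-$ are increasing and at least $x^4$ on $[x_*,\infty)$. We enlarge it below when needed.

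**Lemma 3 (Iteration).** *Let $F$ be $F_+$ or $F_-$. Suppose $x_1\ge x_*$, $x_{l+1}=F(x_l)$, $m\ge2$ and $x_m^{1/2}\le y\le x_m^2$. Then*
$$\log^{(\iota(m-1)+1)}y=b\log x_1\pm O(\log\log x_1).$$
*Consequently, $\Gamma_m(y)=\sqrt{2\log x_1}\pm O(1)$.*

**Proof.** Let $\beta=\max\{2,2b,2/b\}$. For $x\ge x_*$, the function $\log^{(\iota)}$ maps $[F(x)^{1/\beta},F(x)^\beta]$ into
$$\big[x^b(\log x)^{-a-1},\ x^b(\log x)^{a+1}\big]\subseteq[x^{1/\beta},x^\beta].$$
Indeed, the exponent $\beta^{\pm1}$ contributes a constant factor if $\iota=1$ and an additive constant if $\iota=2$. Apply this with $x=x_{m-1},\dots,x_1$, and take one more logarithm. ∎

### B.1 Proof of Theorem 2

For $m=1$, use the Gaussian mechanism. For $m\ge2$, obtain the chain (3) by repeatedly inverting $F_-$, starting from $d^2$. We will prove the Gaussian guarantee with magnitude $T_1+O(1)$.

This suffices. If the chain has the required length, Lemma 3 gives $T_1=\Gamma_m(d)\pm O(1)$. If it stops early, then $x_1<F_-(x_*)$ and $T_1=O(1)$.

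From now on, $m\ge2$ is the length of the chain. Since $x_{l+1}\ge x_l^4$,
$$x_{m-1}\le\sqrt d,\qquad \sum_l\eta_l\le2\eta_1,\qquad \sum_{i\ge l}B_i\le2B_l,\qquad m\le d\le e^{B_l}.\tag{5}$$

**Step 1: the magnitude.** The density (4) defines $P=\sum_kw_k\mu_k^{\otimes d}$, where $\mu_k$ has density $Z_k^{-1}\varphi\exp(-\sum_{l<k}\theta_l)$.

Let $g$ be standard normal. All walls vanish on $[-T_1,T_1]$, and $\Pr[|g|>T_1]\le1/x_1$. Thus $\frac12\le Z_k\le1$. For $k\ge2$, we have $e^{-\theta_{k-1}}=1/x_k$ outside $[-T_k,T_k]$. Therefore
$$\mu_k(|t|>T_k)\le2/x_k\qquad(1\le k\le m).\tag{6}$$
It follows that
$$\frac{w_{l+1}}{w_l}=e^{B_l}\Big(\int e^{-\theta_l}d\mu_l\Big)^d\ge e^{B_l}(1-2/x_l)^d\ge e^{d/x_l}\ge2,$$
and so
$$w_1+\dots+w_l\le2e^{-d/x_l}\qquad(l<m).\tag{7}$$

The density of $\mu_k$ with respect to the normal law is nonincreasing in $|t|$. Hence $|t|$ under $\mu_k$ is stochastically dominated by $|g|$. By (5) and (7), the components $k<m$ contribute at most $2e^{-\sqrt d}\sqrt{2\log(2d)}=O(1)$ to the magnitude. The last component contributes at most
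$$T_m+d\int_{|t|>T_m}|t|\,d\mu_m\le T_m+2d/x_m.$$
Thus $\mathbb E\|z\|_\infty\le T_1+O(1)$.

**Step 2: the score.** Let $K$ be the label of the sampled component, and put
$$\Pi_l(z)=\Pr[K>l\mid z]=\frac{\sum_{k>l}f_k(z)}{\sum_kf_k(z)}.$$
The density $f$ is positive and locally Lipschitz, with integrable gradient. For almost every $z$,
$$-\langle v,\nabla\log f\rangle=\langle v,z\rangle+\sum_{l<m}U_l,\qquad U_l=\Pi_l\,\langle v,\nabla\Theta_l\rangle.\tag{8}$$

**Lemma 4 (Effect of One Wall).** *For every $v\in\mathbb R^d$, we have $\log\mathbb E e^{U_l}=O(\eta_l^2\,d\,|v|_p^2)$.*

**Proof.** We drop the subscript $l$ from the parameters. Note that $2\le q\le p$. With $A=qL^{1/q}/\eta$, we have $|\theta'|\le A\theta^{1-1/q}$ almost everywhere. Moreover,
$$Ax^{1/q-1/2}=O(\eta).\tag{9}$$
For $p<\infty$, this holds because $L^{1/p}=x^{1/2-1/p}\eta^2$. For $p=\infty$, it holds because $q=\sqrt x\,\eta^2$, $L^{1/q}=e$ and $x^{1/q}=O(1)$.

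Put $y=A|v|_q$. By (9), it suffices to show that
$$\log\mathbb E e^U\le24\,d\,y^2x^{2/q-1}.\tag{10}$$

*Case $2y>x^{-1/q}$.* By (5), $f_k/f_l\le e^{2B-\Theta}$ for $k>l$. Hence $\Pi\le\min\{1,e^{3B-\Theta}\}$. Since $3B\ge1$, this gives $\Pi\,\Theta^{1-1/q}\le(3B)^{1-1/q}$. By Hölder's inequality,
$$|U|\le A\|v\|_q\,\Pi\,\Theta^{1-1/q}\le12\,d\,y\,x^{1/q-1}\le24\,d\,y^2x^{2/q-1}.$$

*Case $2y\le x^{-1/q}$.* We have $U=\mathbb E[\mathbf 1_{K>l}\langle v,\nabla\Theta\rangle\mid z]$. Jensen's inequality and the symmetry of $\mu_k$ give
$$\mathbb Ee^U\le\max_{k>l}\prod_{j=1}^d\int\cosh(v_j\theta')\,d\mu_k.$$
Fix $k>l$ and $j$, and put $s=A|v_j|$. Considering whether or not $\theta^{1/q}\ge2s$, we find
$$|v_j\theta'|\le s\theta^{1-1/q}\le\theta/2+(2s)^q.$$
Also $d\mu_k\le2e^{-\theta}d\mu_l$, and $\theta'$ vanishes on $[-T_l,T_l]$. Using (6) and $\cosh u-1\le\frac12u^2e^{|u|}$, we obtain
$$\int\cosh(v_j\theta')\,d\mu_k\le1+\frac{2s^2}x\,e^{(2s)^q}\sup_{u\ge0}u^{2-2/q}e^{-u/2}\le\exp\Big(\frac{6s^2}x+(2s)^q\Big).$$
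Multiply over $j$ and use $|v|_2\le|v|_q$. This yields
$$\log\mathbb Ee^U\le d\big(6y^2/x+(2y)^q\big)\le10\,d\,y^2x^{2/q-1}.$$
So (10) holds in both cases. ∎

**Step 3: the Gaussian guarantee.** Let $I=\varphi\circ\Phi^{-1}$, and let $E$ have probability $u\in(0,1)$. We bound the integral over $E$ of each term in (8).

For a convex function $\psi$, the map $t\mapsto\psi(s+t)+\psi(s-t)$ is nondecreasing on $t\ge0$. Condition on $K$ and replace the coordinates of $z$ by standard normals, one at a time. Symmetry and the stochastic domination in Step 1 give $\mathbb E\psi(\langle v,z\rangle)\le\mathbb E\psi(\|v\|_2g)$. With $t=\|v\|_2\Phi^{-1}(1-u)$, it follows that
$$\mathbb E[\langle v,z\rangle\mathbf 1_E]\le tu+\mathbb E(\|v\|_2g-t)_+=\|v\|_2I(u)\le\sqrt d\,|v|_pI(u).$$

Next, Jensen's inequality gives $\lambda\,\mathbb E[U_l\mid E]\le\log\mathbb Ee^{\lambda U_l}+\log(1/u)$ for $\lambda>0$. Apply Lemma 4 to $\lambda v$ and optimize over $\lambda$. Since $u\sqrt{\log(1/u)}=O(I(u))$ on $(0,\frac12]$, for $u\le\frac12$ we get
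$$\mathbb E[U_l\mathbf 1_E]\le O(\eta_l)\sqrt d\,|v|_pI(u).$$
For $u>\frac12$, apply this to $-v$ and the complement of $E$, using $\mathbb EU_l=0$ and $I(1-u)=I(u)$.

Summing over $l$, we obtain a number $\kappa=1+O(\eta_1)$ such that
$$-\int_E\langle v,\nabla f\rangle\le\kappa\sqrt d\,|v|_p\,I(P(E))\qquad\text{for all }E,v.\tag{11}$$

The function $H(x)=\Pr[x+z\in E]$ is $C^1$. Its derivative in direction $v$ is the left side of (11), with $E-x$ in place of $E$. If $H$ takes the value $0$ or $1$, it is constant because $f>0$. Otherwise, (11) shows that $\Phi^{-1}\circ H$ is $\kappa\sqrt d$-Lipschitz in $|\cdot|_p$.

Hence the noise $\kappa z$ satisfies (2) with $\sigma=1$. Its magnitude is at most $\kappa(T_1+O(1))=T_1+O(1)$, because $\eta_1T_1=O(1)$. ∎

### B.2 Proof of Theorem 3

We first prove a lemma that will also serve for PixelDP. Let $P$ have $m\le d$ components, and suppose that $1+\mathbb E\|z\|_\infty\le T\le d$. Put $Q=[-T,T]^d$. By Markov's inequality, $P(Q)\ge1/T$.

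Define the following numbers in $[0,\infty]$:
$$\ell_{ij}=-\log\mu_{ij}([-T,T]),\qquad c_i=-\frac1d\log\big(w_iP_i(Q)\big)=\frac1d\Big(\log\frac1{w_i}+\sum_j\ell_{ij}\Big).$$
Order the components so that $c_1\le\dots\le c_m$. Set $c_{m+1}=\infty$ and
$$s_k=\frac{\log d}d+c_1+\dots+c_k.$$
Since $1-e^{-\ell}\le\ell$ and $c_1\le\log(mT)/d$, we have
$$\mu_{ij}(|t|>T)\le\ell_{ij},\qquad s_1\le\frac{3\log d}d.\tag{12}$$

**Lemma 5 (Gap between Components).** *Let $1\le k\le m$ and $c,h>0$. Suppose that*
$$2s_k\le c\le\frac1{2(m-k+1)},\qquad c_{k+1}>10c,$$
*and that, for every Borel set $E$,*
$$\operatorname{cost}(E)\le c,\ \ |v|_p\le h\quad\Longrightarrow\quad\operatorname{cost}(E+v)\le4c.\tag{13}$$
*Then $\Lambda=\log\frac1{2s_k}$ satisfies*
$$\Lambda\le\begin{cases}50\max\{1,\ c(2T/h)^p\},&p<\infty,\\ 50\cdot10^{2T/h},&p=\infty.\end{cases}$$

**Proof.** Assume $\Lambda>50$, and note that $\Lambda\le\log d\le cd$. Let $n_1>\dots>n_J$ be the powers of ten in $(5cd/\Lambda,\ cd]$. They are integers, and
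$$J\ge\max\{1,\log_{10}(\Lambda/50)\},\qquad n_J\le50cd/\Lambda.\tag{14}$$

*Choosing the coordinates.* Since $\sum_j\sum_{i\le k}\ell_{ij}\le ds_k$, at least $d/2$ coordinates $j$ satisfy $\sum_{i\le k}\ell_{ij}\le2s_k$. Among these, choose $m-k+1$ disjoint sets of size $n_1$. For each $i>k$, at most one of these sets $W$ can violate
$$\log\frac1{w_i}+\sum_{j\notin W}\ell_{ij}>5cd.\tag{15}$$
Indeed, the left sides for two disjoint sets add up to at least $dc_i>10cd$. We can therefore fix a set $W$ that satisfies (15) for all $k<i\le m$. By (12),
$$\mu_{ij}((T,\infty))\le e^{-\Lambda}\qquad(i\le k,\ j\in W).\tag{16}$$

*Pushing and discarding.* For $S\subseteq W$, define
$$E(S,t)=\{z:\ z_j\ge t\text{ for }j\in S,\ \ |z_j|\le T\text{ for }j\notin W\}.$$
Let $t_1=-T$ and $t_{u+1}=t_u+h(d/n_u)^{1/p}$. For $u=1,\dots,J$, we construct sets $S_u\subseteq W$ with
$$|S_u|=n_u,\qquad\operatorname{cost}(E(S_u,t_u))\le c.$$
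We can start with $S_1=W$, because $E(W,-T)\supseteq Q$ and $\operatorname{cost}(Q)\le c_1\le c$.

Suppose $S_u$ is given. The set $E(S_u,t_{u+1})$ is a translate of $E(S_u,t_u)$ by a vector $v$ with $|v|_p=h$. By (13), some component $i$ satisfies
$$w_iP_i(E(S_u,t_{u+1}))\ge e^{-4cd}/m\ge e^{-5cd}.$$
By (15), we must have $i\le k$. Since $P_i$ is a product measure,
$$\sum_{j\in S_u}\log\frac1{\mu_{ij}([t_{u+1},\infty))}\le5cd.\tag{17}$$
If $u<J$, let $S_{u+1}$ index the smallest tenth of the terms in this sum. These terms add up to at most $cd/2$. As $c_i\le s_k\le c/2$,
$$w_iP_i(E(S_{u+1},t_{u+1}))\ge e^{-dc_i-cd/2}\ge e^{-cd}.$$
This completes the construction.

*Conclusion.* Consider (17) for $u=J$. If $t_{J+1}>T$, then (16) makes its left side at least $n_J\Lambda>5cd$, a contradiction. Therefore
$$\sum_{u=1}^Jh(d/n_u)^{1/p}\le2T.$$
For $p=\infty$, this says $Jh\le2T$. For $p<\infty$, keep only the last term. In both cases, (14) gives the claim. ∎

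**Proof of Theorem 3.** Put $T=\mathbb E\|z\|_\infty+\sqrt{2\log x_*}$. We must show that $\Gamma_m(d)\le T+O(1)$. This is trivial if $m>d$ or $T>d$, so we may use the notation above. Let
$$x_1=e^{(T+3)^2/2},\qquad x_{l+1}=F_+(x_l).$$
We prove by induction that
$$1/s_{m+1-l}\le x_l\qquad(1\le l\le m).\tag{18}$$

For $l=1$, we may assume $s_m<\infty$. Some closed orthant $\mathcal O=\{z:\xi_jz_j\ge0\text{ for all }j\}$, with $\xi\in\{\pm1\}^d$, has cost at most $\log2$. Let $\mathcal O'=\mathcal O+(T+\frac12)\xi$. By (12) and the AM–GM inequality,
$$P_i(\mathcal O')\le\prod_j\ell_{ij}\le c_i^d\le s_m^d\qquad\text{for every }i.$$
Together with Lemma 2, this gives $\log(1/s_m)\le\operatorname{cost}(\mathcal O')\le(T+3)^2/2$.

Now assume (18) for some $l<m$. Put $k=m-l$, $x=x_l$ and $c=1/(20x)$. If $2s_k>c$, then $1/s_k<40x\le x_{l+1}$, as required.

Otherwise, we check the hypotheses of Lemma 5. We have $c_{k+1}=s_{k+1}-s_k\ge20c-c/2>10c$ and $m-k+1=l+1\le10x$. Also $cd\ge2\log d\ge12$, so
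$$\sqrt{2c}+\sqrt c+\sqrt{2/d}\le\sqrt{8c}.$$
By Lemma 2, condition (13) holds with $h=\sqrt c$. Since $T\le\sqrt{2\log x}$, Lemma 5 yields
$$\log\frac1{2s_k}\le\begin{cases}O\big(x^{p/2-1}(\log x)^{p/2}\big),&p<\infty,\\ \exp\big(O(\sqrt{x\log x})\big),&p=\infty.\end{cases}$$
In both cases $1/s_k\le F_+(x)$, provided $x_*$ is large. This proves (18).

By (12) and (18), $x_m\ge d/(3\log d)$. For $m=1$, this gives $T\ge\sqrt{2\log d}-O(1)$. For $m\ge2$, it gives $d\le x_m^2$, and Lemma 3 implies
$$\Gamma_m(d)\le\Gamma_m(x_m^2)\le T+O(1).\qquad∎$$

**Proof of Corollary 1.** If $m\ge2$ and $\iota(m-1)+1\ge\log^*d$, then $\Gamma_m(d)=\sqrt{2/b}$. Theorem 2 and Lemma 1 give $N_m=O(\sigma)$. Conversely, if $N_m\le C\sigma$, Theorem 3 gives $\log^{(\iota(m-1)+1)}d=O_{p,C}(1)$. Hence $\log^*d\le\iota m+O_{p,C}(1)$. ∎

## C Omitted Proofs in Section 7

**Proof of Theorem 4.** Put $\lambda=\log(1/\delta)\in[1,d]$ and $\rho=d/\lambda$.

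*Upper bound.* Take the Nested mechanism with the longest chain (3), at scale $\sigma=3R$. For bounded $d$, take the Gaussian mechanism instead. The magnitude is $O(R)$, and the mechanism is $D_{MR}$-robust with parameter $\epsilon'=\epsilon^2/(18\lambda)$. Since $\epsilon'+2\sqrt{\epsilon'\log(2/\delta)}\le\epsilon$, Lemma 1 shows that it is $(\epsilon,\delta/2)$-PixelDP.

Delete every component $l$ with $x_l\le\rho/5$, and renormalize. The last component survives. By (7), the deleted weight is at most $2\delta^5$. The magnitude at most doubles, and the additive privacy parameter becomes at most $\delta/2+2(1+e)\delta^5\le\delta$.

Suppose $n\ge2$ components remain, and let $x>\rho/5$ be the first remaining element of the chain. Lemma 3, applied to the remaining chain, gives $\log^{(2n-1)}d\ge\frac14\log x>1$. Hence
$$\log^*d\ge2n+\log^*\rho-O(1).$$
This also holds for $n=1$, since $\rho\le d$.

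*Lower bound.* Rescale so that $R=1$, which means $r=\epsilon/\sqrt{d\lambda}$. Let $T=C+1$. We may assume that $d$ is large in terms of $C$ and that $m\le d$. We use the notation of Appendix B.2.

Put $\delta'=\delta/(e^\epsilon-1)$. Since $\delta\le\epsilon^2$, we have $\delta'\le e^{-\lambda/2}$. For $\|v\|_\infty\le r$, PixelDP gives
$$P(E)+\delta'\le e^\epsilon\big(P(E+v)+\delta'\big).$$
Let $1/d\le c\le1/(20\rho)$. A vector with $\|v\|_\infty\le c$ is a sum of $n=\lceil c/r\rceil$ such steps, and $n\epsilon\le c\sqrt{d\lambda}+1\le cd+1$. If $\operatorname{cost}(E)\le c$, it follows that
$$P(E+v)\ge e^{-2cd-1}-e^{-10cd}\ge e^{-4cd}.$$
Thus (13) holds with $h=c$ throughout this range of $c$.

Let $x_0=\max\{\rho,100T\}$ and $x_{l+1}=\exp\exp(x_l^2)$. We claim that $1/s_{m+1-l}\le x_l$ for $0\le l\le m$. The case $l=0$ holds because $s_{m+1}=\infty$.

For the induction step, put $k=m-l$ and $c=1/(20x_l)$. If $2s_k>c$, then $1/s_k<40x_l\le x_{l+1}$. Otherwise $cd\ge1$, $c_{k+1}>10c$ and $m-k+1\le10x_l$. Lemma 5 then gives
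$$1/s_k\le2\exp\big(50\cdot10^{40Tx_l}\big)\le x_{l+1}.$$

By (12), we conclude that $d\le x_m^3$. Since $\log^{(2)}(x_{l+1}^3)=x_l^2+\log3\le x_l^3$, this gives $\log^{(2m)}d\le x_0^3$. Therefore $\log^*d\le2m+\log^*\rho+O_C(1)$. ∎
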